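\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem*{example}{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\St}{\operatorname{St}}
\newcommand{\End}{\mathsf{end}}

\title{Universal Approximation and Ball Packing on Skorokhod Space}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A packing theorem is proved for the space of c\`adl\`ag paths in $\R^k$, with the $J_1$ or $M_1$ metric built on the maximum norm: every finite Borel measure is carried, up to arbitrarily small mass, by finitely many pairwise disjoint balls of one arbitrarily small radius. In particular, the law of a c\`adl\`ag process is determined by its values on small balls. Two further consequences are drawn. First, networks with one hidden layer, each neuron of which sees only the distance to one landmark path, are universal on Skorokhod space. Second, processes converge in law if and only if their distance to each fixed path converges in law, with no tightness hypothesis. Distributional neural networks on laws of processes therefore need no products of landmark test functions.
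\end{abstract}

\section{Introduction}

Neural networks can take the path of a stochastic process as their input.
Kouritzin and Richard \cite{KR} introduced networks on Tychonoff spaces and on spaces of measures. To recognize heavy tails and long range dependence, they proposed feeding a network the Skorokhod distances from the observed path to learned reference paths, which we call \emph{landmarks}.
Cuchiero, Primavera and Svaluto-Ferro \cite{CPS} approximate functionals of c\`adl\`ag paths by signatures.
G\"odeke and Fernsel \cite{GF} treat Skorokhod space in an encoder--decoder framework.
Ismailov \cite{Is} studies shallow networks on topological spaces, under hypotheses on the family of features.
The purpose of this paper is to show that on Skorokhod space the landmarks can be used one at a time.

Let $|\cdot|$ be the maximum norm on $\R^k$, let $\|\cdot\|$ be the supremum norm of a function, and let $D=D_{\R^k}[0,T]$ be the set of c\`adl\`ag paths. The $J_1$ metric is
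\[
 d(x,y)=\inf_\lambda\ \|\lambda-\mathrm{id}\|\vee\|x\circ\lambda-y\|,
\]
where $\lambda$ ranges over the increasing homeomorphisms of $[0,T]$. The $M_1$ metric is
\[
 d(x,y)=\inf\ \|u_x-u_y\|\vee\|v_x-v_y\|.
\]
Here $(u_x,v_x)$ ranges over the continuous monotone parametrizations by $[0,1]$ of the completed graph $\{(z,t):z\in[x(t-),x(t)]\}$, in which jumps are filled by straight segments, and likewise for $y$. These are the metrics of \cite[Chapters 3 and 12]{Wh} for the topologies of Skorokhod \cite{Sk}. Both are separable and they have the same Borel sets. Throughout, $d$ is either one.

\begin{definition}[Shallow Landmark Network]
Fix a countable dense set $Y\subset D$ and $r_0>0$, and put $\rho=d\wedge r_0$. A \emph{shallow landmark network} with activation $\sigma\colon\R\to\R$ is a function
\begin{equation}\label{net}
 x\mapsto\sum_{j=1}^n\beta_j\,\sigma\big(a_j\rho(x,y_j)-\theta_j\big),\qquad y_j\in Y;\ a_j,\beta_j,\theta_j\in\R .
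\end{equation}
\end{definition}

The networks of \cite{KR} have the form $f(\rho(x,y_1),\dots,\rho(x,y_n))$, with an output network $f$ that mixes the distances. Their universality comes from the Stone--Weierstrass theorem and uses nothing about paths. On spaces of measures, \cite{KR} requires test functions that are closed under multiplication, as in Blount and Kouritzin \cite{BK}, or else mixes them by a second network under the integral. Whether the mixing can be omitted is a geometric question. By the duality argument of Cybenko \cite{Cy}, the networks \eqref{net} can be universal on compact sets only if compactly supported measures are determined by their values on balls. Davies \cite{Da} constructed a compact metric space in which they are not.

Positive results on balls begin with Hoffmann-J\o rgensen \cite{HJ} and Christensen \cite{Ch}, and Preiss and Ti\v ser \cite{PT} proved that balls determine measures in every separable Banach space. Riss \cite{Ri} studied the exhaustion of measures by disjoint balls in Banach spaces, which is the property closest to ours. For recent work motivated by statistics, see van Delft and Blumberg \cite{vDB} and van Delft \cite{vD}. The two usual methods do not reach $D$. One lets balls grow into cones, but a Skorokhod ball of radius greater than $T$ is invariant under all time changes. The other uses covering or density theorems, which fail already in Hilbert space \cite{Pr}. We know of no earlier determination theorem for balls in $D$, even when $k=1$.

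We prove more than determination: from the point of view of any one measure, $D$ is almost tiled by equal balls. The centers are far from typical paths. They oscillate very rapidly, and the oscillations force every path in the ball to cross a grid in a prescribed order.

Section 2 states the results and gives examples. Section 3 develops the coding of paths by grid crossings. Section 4 proves the packing theorem and derives the approximation results from it.

\subsection{Notation List}
\begin{description}
\item[$B(y,r)$] The open ball with center $y$ and radius $r$.
\item[$\mathcal M$] The test functions $g_{y,r}=(r-d(\cdot,y))\vee0$, for $y\in Y$ and rational $r\in(0,r_0)$.
\item[$\phi_{y,r,r'}$] The \emph{ramp} $(g_{y,r}-g_{y,r'})/(r-r')$, for $g_{y,r},g_{y,r'}\in\mathcal M$ with $r'<r$. It takes values in $[0,1]$, equals $1$ on $B(y,r')$ and vanishes off $B(y,r)$.
\item[$\mathcal M^+(D)$] The non-zero finite Borel measures on $D$, with the weak topology.
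\item[$\Rightarrow$] Weak convergence, or convergence in law.
\item[$\St(F)$] The star of a face $F$ of the grid. See Section 3.1.
\end{description}

\section{Motivation, Main Results and Examples}

A histogram rests on a partition into small cells. If the cells could be taken to be balls, one neuron would detect each of them. Our main result says that they can.

\begin{theorem}[Packing]\label{thm:pack}
Let $\mu$ be a finite Borel measure on $D$ and let $\epsilon>0$. There are a rational $r\in(0,\epsilon)$ and $y_1,\dots,y_n\in Y$ such that the balls $B(y_j,r)$ are pairwise disjoint and
\[
 \mu\Big(D\setminus\bigcup_{j=1}^nB(y_j,r)\Big)<\epsilon .
\]
\end{theorem}

Nothing is assumed about $\mu$. Its paths may have dense jumps, infinite variation of every order, or space-filling range.

\begin{corollary}\label{cor:pos}
Let $\mu,\nu$ be finite Borel measures on $D$. If $\mu(B(y,r))\le\nu(B(y,r))$ for all $y\in Y$ and $r<r_0$, then $\mu\le\nu$. In particular, measures that agree on these balls are equal.
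\end{corollary}

The next result is the analogue of Cybenko's theorem.

\begin{theorem}\label{thm:net}
Let $K\subset D$ be compact.
\begin{enumerate}
\item If $f\ge0$ is bounded and continuous on $D$ and $\epsilon>0$, then there is a finite combination $\psi$ of ramps, with non-negative weights, such that $\psi\le f$ on all of $D$ and $\psi>f-\epsilon$ on $K$.
\item If $\sigma$ is continuous and not a polynomial, then the networks \eqref{net} are uniformly dense in $C(K)$.
\end{enumerate}
\end{theorem}

Since the approximation from below holds on the whole space, it also controls sequences of laws that are not known to be tight. This gives a Cram\'er--Wold device for processes.

\begin{theorem}\label{thm:cw}
Let $X_n,X$ be random elements of $D$. The following are equivalent:
\begin{enumerate}
\item $X_n\Rightarrow X$ in $(D,d)$.
\item $d(X_n,y)\Rightarrow d(X,y)$ in $\R$ for each $y\in Y$.
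\item $\liminf_nP(d(X_n,y)<r)\ge P(d(X,y)<r)$ for each $y\in Y$ and $r<r_0$.
\item $Eg(X_n)\to Eg(X)$ for each $g\in\mathcal M$.
\end{enumerate}
\end{theorem}

In the terminology of \cite{BK,KR}, a family of continuous functions \emph{strongly separates points} when it generates the topology. Our last result removes closure under multiplication from the distributional network theorem of \cite{KR} for the class $\mathcal M$.

\begin{theorem}\label{thm:dnn}
The family $\mathfrak W$ consisting of $\mu\mapsto\arctan\mu(D)$ and the maps $\mu\mapsto\int g\,d\mu/\mu(D)$, $g\in\mathcal M$, separates and strongly separates points on $\mathcal M^+(D)$. If each $\mathcal F_n\subset C(\R^n)$ is uniformly dense on compact sets, then the networks
\begin{equation}\label{dnn}
 \mu\mapsto f\Big(\arctan\mu(D),\int g_2\frac{d\mu}{\mu(D)},\dots,\int g_n\frac{d\mu}{\mu(D)}\Big),\qquad f\in\mathcal F_n,\ g_i\in\mathcal M,
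\end{equation}
are uniformly dense in $C(\mathcal K)$ for every compact $\mathcal K\subset\mathcal M^+(D)$. On all of $\mathcal M^+(D)$, they are uniformly dense in the functions that are uniformly continuous for the uniformity generated by $\mathfrak W$.
\end{theorem}

\begin{example}
Suppose the laws $P_{\alpha,H}$ of a family of processes depend continuously and injectively on a tail index $\alpha$ and a memory parameter $H$, which range over a compact set. By Theorem \ref{thm:dnn}, networks \eqref{dnn} recover both parameters to any prescribed accuracy. Each input is an average of the closeness of the path to one landmark. $\quad\square$
\end{example}

\begin{example}
Moments determine weak convergence on $[0,1]$. Hence $X_n\Rightarrow X$ if and only if $Ee^{-m\,d(X_n,y)}\to Ee^{-m\,d(X,y)}$ for all $m\in\mathbb N$ and $y\in Y$. These features do for laws of processes what the moment generating features discussed in \cite{KR} do for laws on a cube. $\quad\square$
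\end{example}

The idea behind Theorem \ref{thm:pack} can be seen when $k=1$ and $r$ is just below $1/2$. A step function $y$ is a word whose letters are intervals of length $2r$. Apart from timing, $x\in B(y,r)$ means that $x$ passes through these intervals in order. Disjoint intervals cannot follow a path that crosses an integer continuously. We therefore take intervals $A\approx(-1,0)$ and $A'\approx(0,1)$ that overlap slightly, and use the word $AA'AA'\cdots$ with very many letters. A path in $(-1,1)$ that visits $0$ fits this word, because it can use up the surplus letters during the visit. A path that avoids the overlap fits it only by jumping across very many times. So the word records a visit to $0$ without counting crossings.

When $k\ge2$, a path may wind around a corner of the grid infinitely often. We then skip ahead to the moment when it leaves the surrounding cubes and read it backward from there.

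\section{Background on Paths and Codes}

In this section a path is a c\`adl\`ag map $x\colon[a,b]\to\R^k$ that is continuous at $b$. Measures are completed, so that hitting times and the objects defined from them are measurable.

\subsection{Regular Paths}

A \emph{face} is a product of $k$ sets, each of the form $\{j\}$ or $(j,j+1)$ with $j\in\mathbb Z$. The faces partition $\R^k$. The coordinates with singleton factors are the \emph{normal} coordinates of the face, and their number is its \emph{codimension}. Faces of codimension $0$ are \emph{cubes} and those of codimension $1$ are \emph{walls}.

The \emph{star} $\St(F)$ is obtained from $F$ by replacing each factor $\{j\}$ with $(j-1,j+1)$. The \emph{core} of $F$ is obtained by replacing it with $(j-\frac14,j+\frac14)$. The star is an open box, made up of $F$ and faces of smaller codimension. If a face $G$ lies in $\St(F)$, then $\St(G)\subset\St(F)$. The two cubes in the star of a wall are called \emph{adjacent}.

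\begin{definition}[Regular Path]
A path $x$ is \emph{regular} if:
\begin{enumerate}
\item[(R1)] $x(a)$ and $x(b)$ lie in cubes, and so do $x(t-)$ and $x(t)$ at every discontinuity $t$.
\item[(R2)] Whenever $x(t)$ lies in a face of codimension at least $2$ with normal coordinate $i$, the function $x_i(\cdot)-x_i(t)$ takes both positive and negative values in every left neighborhood and every right neighborhood of $t$.
\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:reg}
Let $\mu$ be a finite measure on paths. For Lebesgue almost every $v\in\R^k$, the path $x-v$ is regular for $\mu$-almost every $x$.
\end{lemma}
\begin{proof}
By Fubini's theorem it suffices to treat one path $x$. Condition (R1) involves countably many points, so it holds for almost every $v$.

Suppose that $x(t)-v$ has integer coordinates $i\ne j$ and that $x_i\le x_i(t)$ just before $t$. Then $x_i(t)=m_q(t)$ for some rational $q<t$, where $m_q(t)=\sup_{[q,t]}x_i$. The monotone function $m_q$ takes only countably many values more than once. So, for $v_i$ outside a countable set, there are only countably many such times $t$. This confines $v_j$ to a countable set. The other sign and the other side of $t$ are handled in the same way.
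\end{proof}

Two consequences of (R1) will be used repeatedly. The set of times at which a regular path lies in a face of codimension greater than $c\ge0$ is closed. Also, if a regular path maps a compact interval into a star, then the closure of that image is a compact subset of the star. Both hold because a left limit that lies in no cube equals the value of the path.

\begin{definition}[Sojourn, Label]
A \emph{sojourn} of a regular path in a cube $Q$ is a connected component of $\{t:x(t)\in Q\}$. Its \emph{exit label} is $\End$ if it contains $b$. Otherwise it finishes with a jump to another cube, or with a continuous arrival at a wall of $Q$, since (R2) excludes arrival at a face of higher codimension. The exit label is then, respectively, the cube jumped to or the cube across the wall. The \emph{entry label} is defined in the same way with time reversed.
\end{definition}

\begin{lemma}\label{lem:last}
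Let $x$ be regular with $x(t_0)\in\St(F)$. Let $t_1$ be the first later time at which $x$ is outside $\St(F)$, or $b$ if there is none. Then $t_1$ is the right endpoint of a sojourn in a cube of $\St(F)$, and the exit label of this sojourn is not a cube of $\St(F)$.
\end{lemma}
\begin{proof}
If there is no exit, or the exit is by a jump, this follows from (R1). Otherwise $x(t_1)$ lies in a bounding hyperplane of the star, which $x$ approaches from one side. By (R2), $x(t_1)$ lies in a wall. Just before $t_1$ the path is in the cube on the inner side of that wall, and the label is the cube on the outer side.
\end{proof}

We call this the \emph{last sojourn} in $\St(F)$ after $t_0$.

\subsection{Codes}

\begin{definition}[Symbol, String, Entry]
There are three kinds of \emph{symbol} leading from a cube $Q$ to a cube $Q'$:
\begin{itemize}
\item a \emph{jump symbol} $\langle Q,Q'\rangle$, where $Q\ne Q'$;
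\item a \emph{wall symbol} $\langle Q,F,Q'\rangle$, where $F$ is a wall and $Q,Q'\subset\St(F)$ may be equal;
\item a \emph{corner symbol} $\langle Q,L,F,L',Q'\rangle$, where $F$ has codimension at least $2$, and $Q\ne L$ and $L'\ne Q'$ are cubes of $\St(F)$.
\end{itemize}
A \emph{string} is a finite sequence of symbols, each starting at the cube where the previous one finishes. There is an empty string at each cube. An \emph{entry} is a pair $(w,L)$, where $w$ is a string and $L$ is a cube or $\End$.
\end{definition}

Symbols are interpreted in two ways. The first describes the paths we wish to cover.

\begin{definition}[Realizing]
Let $s$ be a sojourn of a regular path $x$ in $Q$, and $s'$ a later sojourn in $Q'$. Between $s$ and $s'$, the path \emph{realizes}
\begin{itemize}
\item $\langle Q,Q'\rangle$ if it jumps from $s$ to $s'$;
\item $\langle Q,F,Q'\rangle$ if it stays in $\St(F)$ and visits $F$;
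\item $\langle Q,L,F,L',Q'\rangle$ if it stays in $\St(F)$ and visits $F$, the exit label of $s$ is $L$, the entry label of $s'$ is $L'$, and it stays in the core of $F$ from some time in $s$ to the first of these visits and from the last of them to some interior time of $s'$.
\end{itemize}
It realizes $(w,L)$ if it realizes the symbols of $w$ in succession and the final sojourn has exit label $L$.
\end{definition}

The second interpretation will be used to prove disjointness, which concerns all paths, regular or not.

\begin{definition}[Trace, Matching]
A \emph{trace} is a finite sequence $F_1,\dots,F_n$ of faces in which consecutive terms differ. If $F_i$ is a cube, the exit label of $i$ is $\End$ when $i=n$, is $F_{i+1}$ when that is a cube, and is the cube across $F_{i+1}$ when that is a wall of $F_i$. Otherwise it is undefined. Entry labels are defined symmetrically.

Fix $N\in\mathbb N$, and let $i<j$, $F_i=Q$ and $F_j=Q'$. From $i$ to $j$, the trace \emph{matches}
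\begin{itemize}
\item $\langle Q,Q'\rangle$ if $j=i+1$;
\item $\langle Q,F,Q'\rangle$ if it stays in $\St(F)$, and either it contains $F$ or $j-i\ge N$;
\item $\langle Q,L,F,L',Q'\rangle$ if it stays in $\St(F)$, the exit label of $i$ is $L$ and the entry label of $j$ is $L'$.
\end{itemize}
It matches $(w,L)$ from $i$ to $j$ if it matches the symbols of $w$ in succession and $j$ has exit label $L$. For the empty string at $Q$ we require $j=i$ and $F_i=Q$.
\end{definition}

In both interpretations an entry determines the exit label of the starting sojourn or index. We call this the \emph{initial label} of the entry.

\begin{definition}[Code]
A \emph{code} is a finite indexed family of entries with the following property for all sufficiently large $N$. For every trace and every $i$, there is at most one pair, consisting of a member of the family and an index $j$, such that the trace matches that member from $i$ to $j$. A \emph{backward code} is the same notion with time reversed. Its entries prescribe the entry label of the first index, and the last index is the one held fixed.
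\end{definition}

The following entries are called \emph{elementary}:
\begin{enumerate}
\item[(E1)] an empty string with the label $\End$;
\item[(E2)] one jump symbol between non-adjacent cubes, with any label;
\item[(E3)] for some wall $F$, either one wall symbol for $F$ or a non-empty string of jumps between the two cubes of $\St(F)$, with a label that is not a cube of $\St(F)$.
\end{enumerate}

\begin{lemma}\label{lem:codes}
The following families are codes.
\begin{enumerate}
\item Any finite set of elementary entries.
\item (Composition.) Let $\mathcal C$ be a code, and let a further code be attached to each member $(w,L)$ of $\mathcal C$. Take all entries $(ww',L')$, where $(w',L')$ belongs to the attached code, starts at the final cube of $w$ and has initial label $L$.
\item (Skipping.) Let $F$ have codimension at least $2$, and let $\mathcal B$ be a backward code all of whose cubes, faces and labels lie in $\St(F)$. Take all entries $(\langle Q,L,F,L',Q'\rangle w,L'')$, where $w$ with entry label $L'$ is a member of $\mathcal B$, and $L''$ ranges over a finite set of labels that are not cubes of $\St(F)$.
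\end{enumerate}
\end{lemma}
\begin{proof}
Suppose a trace stays in $\St(F)$ from $i$ to $j$, and $j$ has an exit label that is not a cube of $\St(F)$. Then $j=n$ or $F_{j+1}$ is outside $\St(F)$, because a wall of the star has both of its cubes in the star. Hence $i$ and $F$ determine $j$.

(1.) The cube $F_i$ and the exit label of $i$ determine which of (E1)--(E3) applies, and in (E3) they determine $F$. The first two cases are immediate. In (E3), $j$ is determined, and with it the final cube and the label. If $F$ occurs between $i$ and $j$, only the wall symbol can match. If it does not, the candidates are the string of $j-i$ jumps and, when $j-i\ge N$, the wall symbol. At most one of these is in the family once $N$ exceeds the length of all its strings.

(2.) Suppose $(ww',L')$ is matched from $i$ to $j$, with $w$ finishing at $j_1$. Then $j_1$ has exit label $L$. So $(w,L)$ and $j_1$ are determined by $\mathcal C$, and then $(w',L')$ and $j$ are determined by the attached code.

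(3.) The cubes $Q$ and $L$ are read off at $i$. The whole segment lies in $\St(F)$, so $j$ and $L''$ are determined. The backward code then determines its member from $j$.
\end{proof}

In a composition, a member $(w,L)$ can be left unchanged by attaching to it the single entry made of the empty string and the label $L$.

\subsection{Coding a Measure}

Let $s$ be a sojourn of a regular path and let $1\le c\le k$. Let $\tau$ be the first time after $s$ at which the path lies in a face of codimension greater than $c$. The \emph{$c$-target} of $s$ is that face, or $\End$ if there is no such time. A sojourn $s'$, equal to or later than $s$, \emph{reaches} the $c$-target in either of two cases:
\begin{itemize}
\item the target is $\End$ and $s'$ contains $b$;
\item the target is a face, $s'$ precedes $\tau$, and the path stays in the core of that face from some time in $s'$ until $\tau$.
\end{itemize}

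\begin{proposition}\label{prop:coding}
Let $\mu$ be a finite measure on regular paths, $s=s(x)$ a measurably chosen sojourn, $1\le c\le k$ and $\epsilon>0$. There is a code, each member of which \emph{announces} a face or $\End$, with the following property. Outside a set of measure $\epsilon$, the path realizes a member from $s$ to a sojourn that reaches the $c$-target of $s$, and this member announces that target. The same holds with time reversed.
\end{proposition}

\begin{proof}
We use induction on $c$. The definitions are symmetric in time, so it is enough to prove the forward statement.

\emph{Step 1: moves.} For each path we define sojourns $s_0=s,s_1,\dots$, and call the passage from $s_j$ to $s_{j+1}$ a \emph{move}.

Let $c=1$. If $s_j$ has exit label $\End$, stop. If its label is a non-adjacent cube, let $s_{j+1}$ be the sojourn to which the path jumps. If its label is adjacent across a wall $F$, let $s_{j+1}$ be the last sojourn in $\St(F)$ after a time in $s_j$. In this last case either the path visits $F$ on the way, or it keeps a positive distance from $F$ and jumps across it finitely often. By Lemma \ref{lem:last}, every move realizes an elementary entry.

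Let $c>1$. If the $(c-1)$-target of $s_j$ is a face $F$ of codimension exactly $c$, let $s_{j+1}$ be the last sojourn in $\St(F)$ after the time at which that target is hit. Otherwise stop. In that case the $(c-1)$-target of $s_j$ is also its $c$-target.

Each move visits only faces of codimension at most $c$. So all the $s_j$ have the same $c$-target.

\emph{Step 2: infinitely many moves.} Suppose the sequence does not stop. The right endpoints of the $s_j$ increase strictly to some $t^*$. Let $F^*$ be the face containing $x(t^*-)$. The path stays in $\St(F^*)$ on an interval $(t',t^*)$.

Suppose $F^*$ had codimension at most $c$. If $c>1$, the face $F$ of every late move would lie in $\St(F^*)$ and have codimension $c$, so it would be $F^*$. If $c=1$, the cube and the label of a late $s_j$ would be distinct cubes of $\St(F^*)$, so $F^*$ would be the wall of that move. Either way the path would leave $\St(F^*)$ at the right endpoint of $s_{j+1}$, a contradiction. Thus $F^*$ has codimension greater than $c$. By (R1), $x$ is continuous at $t^*$, and so $t^*=\tau$ and $F^*$ is the $c$-target. It follows that $s_j$ reaches the target for all large $j$.

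Let $G_j$ be the finite set of cubes whose closures the path meets from $s_j$ to $s_{j+1}$. Every cube that belongs to infinitely many $G_j$ has $F^*$ in its closure. By (R2), there are such cubes on both sides of each grid hyperplane containing $F^*$. The intersection of their closures is therefore the closure of $F^*$. Hence $F^*$ is a measurable function of $(G_0,G_1,\dots)$.

Moreover, $G_j$ can be read from any string realized from $s_j$ to $s_{j+1}$. It consists of the cubes named in the string and the cubes in the stars of the faces named in it.

\emph{Step 3: truncation.} There are countably many faces. So we can choose $m$ and a function $g$ such that, outside a set of measure $\epsilon/2$, one of the following holds:
\begin{itemize}
\item the sequence stops after fewer than $m$ moves;
\item it does not stop, $s_m$ reaches the target, and the target is $g(G_0,\dots,G_{m-1})$.
\end{itemize}

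\emph{Step 4: the code.} We compose $m$ stages, numbered $j=0,\dots,m-1$, by Lemma \ref{lem:codes}(2). Members declared \emph{terminal} are left unchanged in later stages. Stage $j$ is designed for $\mu$ restricted to the paths for which $s_j$ exists, and it may fail on a set of measure $\epsilon/(2m)$.

If $c=1$, stage $j$ is a finite set of elementary entries, large enough to contain the one realized from $s_j$ outside such a set. Entries of type (E1) are terminal and announce $\End$.

If $c>1$, stage $j$ begins with the code given by the induction hypothesis for $s_j$ and $c-1$. A member that does not announce a face of codimension $c$ is terminal and keeps its announcement. A member that announces a face $F$ of codimension $c$ is continued by a skipping code, built as follows.

Consider the paths for which the $(c-1)$-target of $s_j$ is $F$. For them, the backward $(c-1)$-target of $s_{j+1}$ is also $F$, since $F$ is the only face of codimension at least $c$ in its star. Apply the time-reversed induction hypothesis to $s_{j+1}$ on these paths. The members that they successfully realize lie in $\St(F)$, and we discard the others. Use the resulting backward code in Lemma \ref{lem:codes}(3), with a sufficiently large finite set of labels $L''$.

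Suppose the forward code takes a path from $s_j$ to a sojourn $s'$ that reaches $F$, and the backward code takes it from $s_{j+1}$ to a sojourn $s''$ that reaches $F$ in reversed time. Then the path realizes a corner symbol for $F$ between $s'$ and $s''$. So it realizes a member of stage $j$ from $s_j$ to $s_{j+1}$. Only finitely many faces are announced, so the errors can be chosen to total less than $\epsilon/(2m)$.

Finally, a member that is not terminal after $m$ stages announces $g(G_0,\dots,G_{m-1})$, where each $G_j$ is read from its $j$th part. By Step 3 this code has the required property.
\end{proof}

\subsection{Words}

Let $0<\delta<1/8$. A \emph{letter} is an open ball of radius $\frac12-\delta$ in $\R^k$, and a \emph{word} is a finite sequence of letters. A path \emph{fits} the word $U_0\cdots U_n$ if there are \emph{switching times} $t_1,\dots,t_n$, with $a=t_0<t_1<\dots<t_{n+1}=b$, such that the closure of $x([t_i,t_{i+1}))$ lies in $U_i$ for each $i$.

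We use three kinds of letter. The letter $O_Q$ is concentric with the cube $Q$, and $M_F$ is concentric with the face $F$. For $Q\subset\St(F)$, the letter $O_{Q,F}$ is $O_Q$ shifted toward $F$ by $3\delta/2$ in each normal coordinate of $F$. For instance, if $Q=(0,1)$ and $F=\{0\}$, then
\[
 O_Q=(\delta,1-\delta),\qquad O_{Q,F}=(-\tfrac12\delta,\,1-\tfrac52\delta).
\]
Given $N\in\mathbb N$, symbols are spelled as follows.
\begin{itemize}
\item $\langle Q,Q'\rangle$ is spelled $O_Q\,O_{Q'}$.
\item $\langle Q,F,Q'\rangle$ is spelled $O_Q\,O_{Q,F}\,O_{L,F}\,O_{Q,F}\cdots O_{Q',F}\,O_{Q'}$. Here $L$ is the cube across $F$ from $Q$, and the middle part changes sides $N$ or $N+1$ times, as parity requires.
\item $\langle Q,L,F,L',Q'\rangle$ is spelled $S(Q,L)\,M_F\,Z_F\,M_F\,\overleftarrow S(Q',L')$. The \emph{stub} $S(Q,L)$ is $O_Q\,O_{Q,G}\,O_{L,G}$ if $Q$ and $L$ are adjacent across the wall $G$, and is $O_Q\,O_L$ otherwise. The arrow reverses the order. The word $Z_F$ is the concatenation of all words of length at most $N$ in the letters $O_{R,F}$, with $R$ a cube of $\St(F)$.
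\end{itemize}
A string is spelled by concatenation, the shared letter of consecutive symbols being written once. The empty string at $Q$ is spelled $O_Q$.

\begin{lemma}\label{lem:complete}
Suppose a regular path realizes a string from its first sojourn to its last. Fix interior times $a'$ and $b'$ of these two sojourns. For all small $\delta$, and then all large $N$, the path fits the spelling of the string with all switching times in $[a',b']$.
\end{lemma}
\begin{proof}
For each symbol choose a starting time near the right end of its first sojourn and a finishing time near the left end of its last sojourn. Choose them in increasing order and within $[a',b']$. Each remaining piece of the path has relatively compact range in a cube $Q$, so it fits $O_Q$ for small $\delta$. Jump symbols are immediate.

Each compact subset of $\St(F)$ is covered by the open letters $O_{R,F}$ when $\delta$ is small. A c\`adl\`ag path with range in that compact set then fits some finite word in these letters. Also, for small $\delta$, all these letters contain a neighborhood of any given point of $F$. The path is continuous at a visit to $F$, so any finite list of them can be used up during a short interval around the visit.

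For a wall symbol, take an alternating word fitted by the piece, beginning with $O_{Q,F}$ and ending with $O_{Q',F}$. For large $N$, insert the missing pairs of letters at a visit to $F$.

For a corner symbol, the path fits the stub until just after the end of its first sojourn. It is then in the core, so it fits $M_F$ until its first visit to $F$. From just before that visit to just after the last one, it fits a finite word in the letters $O_{R,F}$. For large $N$ this word is a block of $Z_F$. The letters of $Z_F$ before and after the block are used up near the first and last visits. The rest of the spelling is treated symmetrically.
\end{proof}

The \emph{polygon} of a word joins the centers of its letters, in order, by segments. A continuous path \emph{follows} the polygon if the two can be traversed together, continuously and monotonically, at distance less than $\frac12-\delta$. A string is \emph{continuous} if it has no jump symbols and all its stubs join adjacent cubes. Every string realized by a continuous path is continuous.

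\begin{lemma}\label{lem:sound}
Take two distinct members of a code, both with label $\End$. For all large $N$ and all $\delta$, no path fits both spellings. If the two strings are continuous, then no continuous path follows both polygons.
\end{lemma}
\begin{proof}
Assign a face to each point of $\R^k$ by first rounding every coordinate that is within $\delta/2$ of an integer to that integer. Points of $O_Q$ are assigned $Q$. For a wall $G$, points of $O_{Q,G}$ are assigned $Q$ or $G$. All points of all letters in a wall or corner symbol for $F$ are assigned faces of $\St(F)$.

Suppose a path fits both spellings. Sample it at finitely many times, including one from each piece of each of the two partitions. Assign faces to the sampled values and delete consecutive repetitions. We claim that the resulting trace matches both strings from its first index to its last, with the cuts between symbols made at the shared letters $O_Q$.

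This is clear for a jump symbol. For a wall symbol the trace stays in the star, and if it does not contain the wall then it changes sides at least $N$ times. For a corner symbol the trace stays in the star. The first term different from $Q$ is $L$ or the wall between $Q$ and $L$, so the exit label is $L$. The entry label is $L'$ by symmetry. This proves the claim, which contradicts the definition of a code.

For polygons, sample the two endpoints and one time coupled with each vertex of each polygon. A sample lying between the times chosen for two consecutive vertices is in the convex hull of those two letters. The set of points assigned to faces of a given star is a box, hence convex. Apply this to the star of each symbol and to the star of the wall in each stub. The same verification then goes through.
\end{proof}

\section{Packing and Universal Approximation Results}

\begin{proof}[Proof of Theorem \ref{thm:pack}]
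It is enough to find centers in $D$ and a real radius. The balls are open and finite in number, so we can afterwards decrease the radius slightly to a rational value and move the centers into $Y$. The new balls lie inside the old ones and lose arbitrarily little mass.

\emph{The grid.} Take $m$ so large that $h=T/(m-\frac12)<\epsilon$. For $\theta\in(0,h/2)$ put
\[
 c_i=\theta+(i-1)h,\qquad I_i=[c_i-\tfrac h2,\,c_i+\tfrac h2]\cap[0,T],\qquad i=1,\dots,m.
\]
The intervals $I_i$ cover $[0,T]$ and all $c_i$ lie in $(0,T)$. Also $c_1<h/2$ and $T-c_m<h/2$. Only countably many times are discontinuities on a set of paths of positive measure. So we can choose $\theta$ such that almost every path is continuous at the $m-1$ \emph{junctions} between the intervals.

We apply Section 3 to a translate of the spatial grid scaled by $h$. Letters then have radius $r=h(\frac12-\delta)$.

\emph{The $J_1$ metric.} Let $x^i$ be the restriction of $x$ to $I_i$, with the value at the right endpoint replaced by the left limit. By Lemma \ref{lem:reg}, choose the translate so that, for almost every $x$, all $x^i$ are regular and $x(T)$ lies in a cube.

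Apply Proposition \ref{prop:coding} to each $x^i$, starting from its first sojourn, with $c=k$ and error $\epsilon/(4m)$. The $k$-target is always $\End$. We obtain codes $\mathcal C_i$, from which we discard the members whose label is not $\End$. Choose also a finite set of cubes that contains $x(T)$ outside a set of measure $\epsilon/4$.

Consider the finitely many tuples $(w_1,\dots,w_m,Q)$ in which $w_i\in\mathcal C_i$, each $w_{i+1}$ starts at the cube where $w_i$ finishes, and $Q$ is one of the chosen cubes. To each tuple associate a step function $y$. It runs through the centers of the letters in the spelling of $w_1\cdots w_m$, making the switches of $w_i$ at distinct times in $(c_i-h\delta,c_i+h\delta)\cap(0,T)$. Its value at $T$ is the center of $Q$.

Suppose $d(x,y)<r$. A time change that witnesses this moves each switch by less than $r$. Since $r+h\delta=h/2$, it sends the switches of $w_i$ into the interior of $I_i$. Hence $x^i$ fits the spelling of $w_i$ for every $i$, and $x(T)\in O_Q$. By Lemma \ref{lem:sound}, the balls of different tuples are disjoint when $N$ is large.

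Outside a set of measure $\epsilon/2$, there is a tuple such that each $x^i$ realizes $w_i$ and $x(T)\in Q$. Take $\delta$ small and then $N$ large. By Lemma \ref{lem:complete}, $x^i$ fits the spelling with switching times in a compact subset of the interior of $I_i$ that does not depend on $\delta$. For small $\delta$ these times are at distance less than $r$ from the corresponding switches of $y$, and $x(T)\in O_Q$. The piecewise linear time change through the pairs of switches shows that $d(x,y)<r$.

The thresholds for $\delta$ and $N$ depend on $x$. Since $\mu$ is finite, one $\delta$ and then one $N$ serve outside a further set of measure less than $\epsilon/2$.

\emph{The $M_1$ metric.} Now let $x^i$ be the spatial component of a parametrization of the completed graph over $I_i$. It can be chosen measurably, by enumerating the jumps measurably and inserting a parameter interval of length $2^{-l}$ for the $l$th jump. The paths $x^i$ are continuous. Choose the grid and the codes as before, keeping only continuous strings. No cube for $x(T)$ is needed.

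To $(w_1,\dots,w_m)$ associate the path $y$ obtained from the step function above by replacing each switch with linear motion over a short interval. These intervals are taken disjoint and inside $(c_i-h\delta,c_i+h\delta)\cap(0,T)$, and $y$ is taken continuous at $T$.

Suppose $d(x,y)<r$. The part of the graph of $x$ coupled with the polygon of $w_i$ has times in $(c_i-h/2,c_i+h/2)$. The rest of the graph over $I_i$ is coupled with the constant parts of $y$ on either side. So $x^i$ follows the polygon of $w_i$, and Lemma \ref{lem:sound} again gives disjointness.

Conversely, suppose each $x^i$ realizes $w_i$. At each junction $x$ is continuous and lies in a cube. So in Lemma \ref{lem:complete} we can confine the switching points to a part of the graph whose times stay away from the junctions. By continuity, a switching point belongs to both of its letters, so it is at distance less than $r$ from the whole segment between their centers.

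Traverse the two graphs as follows. The graph of $x$ waits at each switching point while $y$ runs along that segment. Between switches $y$ is constant, and its time advances as an affine function of the time of $x$. If the time of $x$ is constant on that piece, the two pieces are traversed one after the other. For small $\delta$ both the spatial and the temporal discrepancies are less than $r$. Thus $d(x,y)<r$, and we finish as before.
\end{proof}

From here on, the only property of the separable metric space $D$ that we use is Theorem \ref{thm:pack}.

\begin{lemma}\label{lem:below}
Let $f\ge0$ be bounded and continuous, $\mu$ a finite Borel measure, and $\epsilon>0$. There are $y_j\in Y$, $\beta_j\ge0$ and rationals $0<r'<r<r_0$ such that
\[
 \psi:=\sum_{j=1}^n\beta_j\phi_{y_j,r,r'}\le\sum_{j=1}^n\beta_j1_{B(y_j,r)}\le f\quad\text{on }D,\qquad\int(f-\psi)\,d\mu<\epsilon .
\]
\end{lemma}
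\begin{proof}
The upper semicontinuous functions $f_\eta(x)=\inf_{B(x,2\eta)}f$ increase to $f$ as $\eta\downarrow0$. Choose $\eta<r_0$ with $\int(f-f_\eta)\,d\mu<\epsilon/3$ and $\eta\|f\|<\epsilon/3$. Take the balls of Theorem \ref{thm:pack} for $\eta$, and put $\beta_j=\inf_{B(y_j,r)}f$. Disjointness gives the pointwise inequalities. Since $\beta_j\ge f_\eta$ on $B(y_j,r)$, the middle function is within $2\epsilon/3$ of $f$ in $L^1(\mu)$. Finally, the ramps increase to the indicators as $r'\uparrow r$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:pos}]
Lemma \ref{lem:below} gives
\[
 \int f\,d\mu-\epsilon\le\sum_j\beta_j\mu(B(y_j,r))\le\sum_j\beta_j\nu(B(y_j,r))\le\int f\,d\nu .
\]
This holds for every bounded continuous $f\ge0$ and every $\epsilon>0$, so $\mu\le\nu$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:net}]
(1.) The non-negative combinations $\psi$ of ramps with $\psi\le f$ on $D$ form a convex set. Suppose that no $(f-\psi)|_K$ belongs to the open convex set $\{g\in C(K):\max g<\epsilon\}$. By the Hahn--Banach and Riesz theorems, a non-zero signed measure on $K$ separates the two sets. It is bounded above on the open set, so it is positive, and we normalize it to a probability $P$. Then $\int(f-\psi)\,dP\ge\epsilon$ for every $\psi$, contrary to Lemma \ref{lem:below}.

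(2.) Extend $f\in C(K)$ to a bounded continuous function on $D$ and apply (1.) to its positive and negative parts. Each ramp is a continuous function of one variable $\rho(\cdot,y)\in[0,r_0]$. For continuous non-polynomial $\sigma$, the span of the functions $t\mapsto\sigma(at-\theta)$ is dense in $C[0,r_0]$, by \cite{LLPS}. So each ramp is a uniform limit of networks \eqref{net}.
\end{proof}

\subsection{Spaces of Measures}

\begin{proof}[Proof of Theorem \ref{thm:cw}]
Statement (1) implies (2) by continuity, and (2) implies (3) and (4). Assume (3) or (4). Let $f\ge0$ be bounded and continuous, and apply Lemma \ref{lem:below} to the law of $X$. Using the sum of indicators under (3), or $\psi$ under (4), we obtain
\[
 \liminf_nEf(X_n)\ge Ef(X)-\epsilon .
\]
Let $\epsilon\downarrow0$ and apply the same inequality to $\|f\|-f$. This gives $Ef(X_n)\to Ef(X)$, which is (1). The argument applies to nets without change.
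\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:dnn}]
Suppose every function in $\mathfrak W$ converges along a net $(\mu_\gamma)$ to its value at $\mu$. Then the total masses converge, and the normalized measures converge weakly by Theorem \ref{thm:cw}. So $\mu_\gamma\to\mu$. Hence $\mathfrak W$ generates the weak topology, and in particular it separates points.

On a compact set $\mathcal K$, polynomials in finitely many members of $\mathfrak W$ are dense by the Stone--Weierstrass theorem. Each such polynomial is uniformly approximated by networks \eqref{dnn}, because the members of $\mathfrak W$ are bounded.

The last assertion follows from the main theorem of \cite{KR}. It states that if a family of bounded continuous functions separates and strongly separates points, then the compositions of members of $\mathcal F_n$ with $n$ functions of the family, $n\in\mathbb N$, are uniformly dense in the uniformly continuous functions for the uniformity that the family generates.
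\end{proof}

\begin{remark}
For $J_1$, all the results remain true with the sequence space $c_0$ in place of $\R^k$. A c\`adl\`ag path in $c_0$ has relatively compact range. So, once $h$ is fixed, there is a $k$ such that all coordinates beyond the $k$th stay below $h/4$ in absolute value, outside a set of small measure. We construct landmarks for the first $k$ coordinates and extend them by zero. Every separable metrizable space $E$ embeds topologically in $c_0$, and the $J_1$ topology depends only on the topology of the state space \cite{Ja}. Theorem \ref{thm:cw} therefore applies to $E$-valued processes, with $c_0$-valued landmarks.
\end{remark}

\begin{remark}
The maximum norm is used in an essential way, because its balls tile $\R^k$. Other norms give the same topology and the same weak convergence, but we do not know whether Theorem \ref{thm:pack} or Corollary \ref{cor:pos} holds for the metric built on the Euclidean norm when $k\ge2$. The proof also gives no useful bound on the number of landmarks.
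\end{remark}

\begin{thebibliography}{99}
\bibitem{BK} D. Blount and M. A. Kouritzin. On convergence determining and separating classes of functions. \emph{Stochastic Process. Appl.} 120 (2010), 1898--1907.
\bibitem{Ch} J. P. R. Christensen. A survey of small ball theorems and problems. In \emph{Measure Theory, Oberwolfach 1979}, Lecture Notes in Math. 794, Springer (1980), 24--30.
\bibitem{CPS} C. Cuchiero, F. Primavera and S. Svaluto-Ferro. Universal approximation theorems for continuous functions of c\`adl\`ag paths and L\'evy-type signature models. \emph{Finance Stoch.} 29 (2025).
\bibitem{Cy} G. Cybenko. Approximation by superpositions of a sigmoidal function. \emph{Math. Control Signals Systems} 2 (1989), 303--314.
\bibitem{Da} R. O. Davies. Measures not approximable or not specifiable by means of balls. \emph{Mathematika} 18 (1971), 157--160.
\bibitem{vD} A. van Delft. Geometric and measure-theoretic characterizations of the measure-determining property of balls in metric spaces. arXiv:2610.25698 (2026).
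\bibitem{vDB} A. van Delft and A. J. Blumberg. Measures determined by their values on balls and Gromov--Wasserstein convergence. arXiv:2401.11125 (2024).
\bibitem{GF} J. G\"odeke and P. Fernsel. New universal operator approximation theorem for encoder-decoder architectures. arXiv:2503.24092 (2025).
\bibitem{HJ} J. Hoffmann-J\o rgensen. Measures which agree on balls. \emph{Math. Scand.} 37 (1975), 319--326.
\bibitem{Is} V. Ismailov. Universality of shallow and deep neural networks on non-Euclidean spaces. arXiv:2602.23381 (2026).
\bibitem{Ja} A. Jakubowski. On the Skorokhod topology. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 22 (1986), 263--285.
\bibitem{KR} M. A. Kouritzin and D. Richard. Universal approximation and the topological neural network. arXiv:2305.16639 (2023).
\bibitem{LLPS} M. Leshno, V. Ya. Lin, A. Pinkus and S. Schocken. Multilayer feedforward networks with a nonpolynomial activation function can approximate any function. \emph{Neural Networks} 6 (1993), 861--867.
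\bibitem{Pr} D. Preiss. Gaussian measures and the density theorem. \emph{Comment. Math. Univ. Carolin.} 22 (1981), 181--193.
\bibitem{PT} D. Preiss and J. Ti\v ser. Measures in Banach spaces are determined by their values on balls. \emph{Mathematika} 38 (1991), 391--397.
\bibitem{Ri} E. Riss. On the scooping property of measures by means of disjoint balls. \emph{Acta Univ. Carolin. Math. Phys.} 37 (1996), no. 2, 71--82.
\bibitem{Sk} A. V. Skorokhod. Limit theorems for stochastic processes. \emph{Theory Probab. Appl.} 1 (1956), 261--290.
\bibitem{Wh} W. Whitt. \emph{Stochastic-Process Limits}. Springer (2002).
\end{thebibliography}

\end{document}
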